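# Reinforcement learning in a Bertrand oligopoly

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C72, C73, D43, D83, L41

**Keywords:** Q-learning, Stochastic stability, Supermodular games, Collusion, Pricing algorithms

## Abstract

I determine the long-run behavior of memoryless reinforcement learners in price competition among any number of asymmetric firms. The results cover logit, CES and linear demand, homogeneous goods, and every game with strategic complements, positive spillovers and a unique equilibrium. As $\varepsilon$-greedy experimentation vanishes, a Nash equilibrium is stochastically stable for all learning rules and discount factors. When learning is slow, nothing else is. In homogeneous-goods markets and public goods games, slow myopic learners also reach equilibrium under logit experimentation.

## 1. Introduction

Simulated pricing algorithms often settle on supra-competitive prices even when they cannot remember past play. If this reflects unfinished learning, continued experimentation should remove it. If it survives any amount of experimentation, then restricting what algorithms may condition on will not restore competition.

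Dolgopolov (2024) settles this question for the prisoner's dilemma. Uniform experimentation leads to defection, and so does logit experimentation when learning is slow. His proof finds a central state that can be reached from everywhere by least-cost transitions. He names Bertrand oligopoly and public goods as the motivating models, and observes that under differentiated price competition a central state may not exist.

The obstacle is that undercutting need not make progress. A price cut disappoints the rivals, who then try other prices, high and low. If several of them try high prices together, they are rewarded and stay there. With many asymmetric firms these rebounds are hard to follow, and prices can overshoot the equilibrium in either direction.

This paper shows that competition prevails nonetheless. There may be any number of firms, each with its own costs, price grid, learning rule and discount factor. Under $\varepsilon$-greedy experimentation, isolated experiments lead from every state to a Nash equilibrium (Propositions 1 and 3). For small learning rates, the limiting frequency of equilibrium play is one (Proposition 2). If the equilibrium is unique and consists of the lowest prices, no restriction on learning rates is needed. I also treat logit experimentation, with any number of players and actions, for homogeneous goods and for public goods (Proposition 4).

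The main proof never follows a rebound. It restricts who may experiment with which prices, and examines a set of states that is closed under the permitted moves. On such a set, a firm that does not experiment cannot change its price. For a suitable sequence of restrictions, some firm must then come to rest facing the lowest rival prices that it ever faces on the set. Any price it tries is valued at no less than its payoff against those rival prices, so the firm cannot overlook a profitable deviation.

## 2. Literature

Waltman and Kaymak (2007, 2008) began the study of Q-learning with vanishing experimentation, and Dolgopolov (2024) completed it for the memoryless prisoner's dilemma. The question is motivated by the simulations of Calvano et al. (2020), Asker et al. (2022), and Abada and Lambin (2023).

The closest result is due to Xu and Zhao (2026). They prove that $\varepsilon$-greedy learners with discounting select the Nash equilibrium in symmetric two-player games where the firm with the higher price earns a fixed losing payoff. Up to conventions on ties and rounding, this is the symmetric two-firm case of Proposition 3(C) below. They also announce a companion paper on Cournot and smooth Bertrand competition, which I have not seen and cannot compare with. They explicitly leave aside logit experimentation with more than two actions.

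Two ideas from this line of work are used here. Xu and Zhao observe that an action loses value when it is tried and abandoned. Liu et al. (2026), studying the prisoner's dilemma with memory, show that a player who never experiments along a closed path keeps the same greedy action. They apply this to closed classes of a restricted graph. Lemma 1 is a many-action form of their Lemma 2. The nested restrictions in Proposition 1, and the treatment of the logit rule, are to my knowledge new.

Adaptive learning converges in supermodular games with a unique equilibrium because it eliminates dominated actions (Milgrom and Roberts, 1990). Nisan and Zerah (2026) rule out collusion for learners that avoid dominated actions. Banchio and Mantegazza (2022) obtain elimination when all actions are learned at equal relative rates, and show how ordinary Q-learners can coordinate on dominated actions. These arguments do not apply to the present model, as Section 6.3 illustrates. Other convergence results concern algorithms built with baseline actions or exploration phases (Marden et al., 2009; Arslan and Yüksel, 2017).

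Section 3 sets out the model. Section 4 gives results for general games, and Section 5 applies them to price competition. Section 6 discusses declining experimentation, memory, and the role of the assumptions. Proofs not given in the text are in Appendix A.

## 3. Preliminaries

There are $n\ge2$ players. Player $i$ has a finite set $A_i\subset\mathbb R$ of at least two actions and a payoff $\pi_i(a)\in[0,1]$. Profiles are ordered componentwise, with lowest profile $\underline a$ and highest profile $\bar a$. An *equilibrium* is a pure Nash equilibrium, and a deviation is *profitable* if it strictly raises the deviator's payoff.

The game has *positive spillovers* if each $\pi_i$ is nondecreasing in $a_{-i}$. A profile $a$ is *individually rational* if $\pi_i(a)\ge\max_b\min_{a'_{-i}}\pi_i(b,a'_{-i})$ for all $i$.

A state $g$ lists a Q-value $Q_i^b$ for every player $i$ and action $b$. Values lie on a finite grid $\mathfrak D\subset[0,1]$ that contains all payoffs. A player's *greedy action* is the one with the highest value. Ties are broken by a fixed priority, as in Liu et al. (2026). Playing any other action is an *experiment*.

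### 3.1. Unperturbed dynamics

Player $i$ has a discount factor $\delta_i\in[0,1)$. Let $T_i(u,m)$ be $(1-\delta_i)u+\delta_i m$, rounded to the grid in the direction of $u$. This function is nondecreasing in both arguments, lies between $u$ and $m$, and differs from $m$ unless $u=m$.

When $a$ is played, player $i$'s *target* is $T_i(\pi_i(a),\max_bQ_i^b)$. A *learning rule* is any deterministic rule that moves $Q_i^{a_i}$ strictly toward the target without passing it. A value equal to its target is unchanged, as are the values of unplayed actions. In particular, a greedy action's value moves toward the payoff it earns. Rules may differ across players and actions.

The leading example is Q-learning. The new value is $(1-\alpha_i)Q_i^{a_i}+\alpha_i\cdot\text{target}$, rounded toward the target. Consider rates $\alpha_i\in[\lambda\alpha,\alpha]$ and grid points at most $\alpha^2$ apart. An update then changes a value by at most $2\alpha$, and by at least $\lambda\alpha$ times its distance from the target. A statement holds *for slow Q-learners* if, for each $\lambda\in(0,1]$ and with the other parameters fixed, it holds for all sufficiently small $\alpha$.

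In the unperturbed dynamic everyone plays greedily. A state with greedy profile $a$ is *absorbing* if $Q_i^{a_i}=\pi_i(a)$ for all $i$. I call $a$ the profile of that state.

### 3.2. Perturbed dynamics

Players choose independently, by one of two rules with noise parameter $\eta>0$.

- Under the *greedy rule*, player $i$ takes each non-greedy action $b$ with probability $\theta_i^b\varepsilon$, where $\theta_i^b>0$ and $\varepsilon=e^{-1/\eta}$. An experiment has *cost* one and the greedy action has cost zero.
- Under the *logit rule*, she takes $b$ with probability proportional to $\exp(Q_i^b/(k_i\eta))$, where $k_i>0$. The cost of $b$ is $(\max_{b'}Q_i^{b'}-Q_i^b)/k_i$.

An *edge* consists of a state and a profile played there, and leads to the updated state. Its cost $c$ is the sum of the players' costs. Its probability lies between two constant multiples of $e^{-c/\eta}$.

Fix any closed communicating class $\mathfrak G$ of the perturbed process. The results hold for each such class, and states belong to $\mathfrak G$ unless stated otherwise. Let $\mu_\eta$ be the stationary distribution. By the tree formula (Freidlin and Wentzell, 1984; Young, 1993), $\mu_\eta(g)$ is proportional to the sum, over spanning trees rooted at $g$, of the products of their transition probabilities. Hence $\mu_\eta(g)$ lies between constant multiples of $e^{-W(g)/\eta}$ for some $W(g)\ge0$. The *stochastically stable* states, which keep positive mass as $\eta\to0$, form the set $SS=\{g:W(g)=0\}$.

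The *height* of an edge from $g$ with cost $c$ is $W(g)+c$. It is the exponential rate at which the stationary frequency of the edge vanishes. Stationarity gives two facts:

$$W(g')\le\text{the height of any edge into }g';\tag{1}$$

$$\text{least height of an edge entering }S=\text{least height of an edge leaving }S,\tag{2}$$

for every nonempty proper subset $S$ of $\mathfrak G$.

## 4. General results

### 4.1. Recurrent classes

The first two lemmas concern a set $S$ of states and a set $E$ of edges within $S$, such that any state of $S$ can be reached from any other along $E$. They rest on one observation: a quantity that is monotone along $E$ is constant on $S$.

**Lemma 1.** *Suppose that along $E$ player $j$ never experiments with action $b$, and never experiments while $b$ is greedy. Then $b$ is greedy either at all states of $S$ or at none.*

**Lemma 2.** *Suppose that player $i$ plays $d$ on some edge of $E$, and earns at least $v$ on every such edge. Then $Q_i^d\ge v$ throughout $S$.*

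**Corollary 1.** *From every state, greedy play reaches an absorbing state. The profile of an absorbing state is individually rational.*

**Proof.** Greedy play eventually cycles. By Lemma 1 the greedy profile is constant on the cycle, so its values equal its payoffs. For the second claim, apply Lemma 2 to $\mathfrak G$ with all its edges, taking $d$ to be a maxmin action. □

### 4.2. Stochastically stable states

A path is *free* if each of its edges is either greedy or a single experiment at an absorbing state. The *excess* of a path is its number of experiments, not counting one experiment at each visit to an absorbing state. The next lemma restates standard arguments (Nöldeke and Samuelson, 1993; Ellison, 2000).

**Lemma 3.** *Under the greedy rule:*

*(i) Every stochastically stable state is absorbing.*

*(ii) On a path of excess $K$ that starts in $SS$, every edge has height at most $K+1$ and every absorbing state has $W\le K$.*

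*(iii) Let $G$ be a set of absorbing states that can be reached from every state by a free path. If free paths from $G$ reach no absorbing state outside $G$, then $SS\subseteq G$.*

With slow learning, it is expensive to move a value away from its target. Each such step needs an experiment by a rival, and the step back does not. The following lemma makes this precise for both experimentation rules.

**Lemma 4.** *Suppose that updates change values by at most $2\alpha$. Let $V$ be a nonempty proper subset of $\mathfrak G$ on which $a$ is greedy and every experiment costs at least $c_0>0$. Let $m=\min_VW$, and let $H$ be the least height of an edge leaving $V$.*

*Let $z$ be $Q_i^b$ or $-Q_i^b$, and suppose that playing $(b,a_{-i})$ lowers $z$ at every state of $V$ with $z>z_0$. If an edge of height $h\le H$ starts at $g\in V$ and raises $z$, then*

$$h\ge m+c_0\,\frac{z(g)-z_0}{2\alpha}.$$I now turn to the structure of the game. A profile *ascends* if a possibly empty sequence of profitable unilateral increases leads from it to a strict equilibrium. With positive spillovers such moves disappoint nobody, so they cause no rebound. The difficulty is to get low enough.

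**Definition 1** *(Ladder).* A ladder is a sequence $\bar a=a^0\ge a^1\ge\dots\ge a^M$ in which step $k$ lowers the action of one player $i_k$, and such that every individually rational profile $a$ that does not ascend satisfies:

1. $a\not\le a^M$;
2. if $k$ is the first index with $a\not\le a^k$, then $i_k$ has a profitable deviation from $a$ to some action $d\ge a^k_{i_k}$.

The definition involves only payoffs. It nevertheless controls the process for every learning rule.

**Proposition 1.** *In a game with positive spillovers and a ladder, a free path leads from every state to an absorbing state whose profile is a strict equilibrium.*

Let $\gamma>0$ be the least value of $(1-\delta_i)\big(\pi_i(a^*)-\pi_i(b,a^*_{-i})\big)$ over strict equilibria $a^*$, players $i$ and actions $b\ne a_i^*$.

**Proposition 2.** *Consider a game with positive spillovers and a ladder, under the greedy rule, with any discount factors.*

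*(i) For all learning rules, a strict equilibrium is played in some stochastically stable state.*

*(ii) Suppose that the ladder ends at $a^*$ and that $a^*$ is the only equilibrium. Suppose also that $a^*=\underline a$, or that every update changes a value by less than $\gamma$. Then $SS$ consists of a single state $g^*$, its profile is $a^*$, and a free path leads to it from every state.*

*(iii) For slow Q-learners, a strict equilibrium is played in every stochastically stable state.*

Part (ii) supplies the kind of central state that Dolgopolov (2024) asks about. Part (iii) allows multiple equilibria. This matters because a price grid can create several equilibria even when the continuous market has one.

## 5. Bertrand oligopoly

A game has *strategic complements* if no player is ever indifferent between two of her actions and the single-crossing condition of Milgrom and Shannon (1994) holds. That is, if $i$ prefers the higher of two actions against $a_{-i}$, she also prefers it against every $a'_{-i}\ge a_{-i}$.

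Such a game is *aggregative* if there are increasing functions $w_j$ such that $\pi_i$ depends on $a_{-i}$ only through $\sum_{j\ne i}w_j(a_j)$, and single crossing holds whenever this sum rises.

An *undercutting game* has a common set of prices and two properties:

- A firm whose price exceeds that of some rival earns less than it does at $\underline a$.
- At every common price above the lowest, every firm has a profitable deviation.

**Proposition 3.** *A game with positive spillovers has a ladder in each of the following cases:*

*(A) It has strategic complements and a unique equilibrium.*

*(B) It has strategic complements, payoffs are single-peaked in own action, and it is aggregative or symmetric.*

*(C) It is an undercutting game.*

*In cases (A) and (C) the ladder ends at the only equilibrium, which in case (C) is $\underline a$. Thus Proposition 2(i) and (iii) hold in all three cases, and (ii) applies in cases (A) and (C).*

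For example, with logit demand and prices above cost,

$$\pi_i(p)\propto(p_i-c_i)\,\frac{e^{(v_i-p_i)/\nu}}{1+\sum_je^{(v_j-p_j)/\nu}}.$$

Take $w_j(p_j)=-e^{(v_j-p_j)/\nu}$. Profit rises with the rivals' sum and is single-peaked in $p_i$. Its logarithm has increasing differences in $p_i$ and that sum. Case (B) therefore covers arbitrary costs, qualities and price grids, apart from exact indifferences. The same reasoning applies to CES demand, and to linear demand that is positive on the grid and depends on the sum of rival prices.

Case (A) allows any substitution pattern consistent with strategic complements. Case (C) contains the prisoner's dilemma. It also contains homogeneous-goods markets with prices above cost, on a grid fine enough that undercutting pays.

The logit rule needs a different argument. Experiments have unequal costs, so the proof can no longer choose who experiments. On the other hand, an action whose value is nearly the highest is nearly costless. This allows rebounds to be prevented cheaply.

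In a *public goods game*, each payoff depends on the player's own contribution and on the sum of the others' contributions. It is strictly decreasing in the first and nondecreasing in the second. Such a game falls under case (A), with equilibrium $\underline a$.

**Proposition 4.** *Let $\delta_i=0$ for all $i$. Consider a public goods game, or an undercutting game with positive spillovers in which no deviation from a common price leaves the deviator indifferent. Under the logit rule, with any $k_1,\dots,k_n$, slow Q-learners play $\underline a$ in every stochastically stable state.*

Slowness cannot be dropped, since fast logit learners may cooperate in the prisoner's dilemma (Dolgopolov, 2024, Proposition 3).

## 6. Discussion

### 6.1. Declining experimentation

In applications, $\varepsilon$ usually falls over time. Free paths then give almost sure convergence.

**Corollary 2.** *Under the assumptions of Proposition 2(ii), let $\varepsilon=\varepsilon_t$ with $\sum_t\varepsilon_t=\infty$ and $\sum_t\varepsilon_t^2<\infty$. From any initial values on the grid, the greedy profile almost surely equals $a^*$ from some period on.*

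**Proof.** A free path to $g^*$ also exists from outside $\mathfrak G$, because its construction uses $\mathfrak G$ only for individual rationality. If an absorbing profile gives $i$ less than her maxmin payoff $v$, an experiment with her maxmin action $d$ raises $\min\{Q_i^d,v\}$. This quantity never falls, so only finitely many such detours are needed.

Let $N$ bound the time that greedy play needs to be absorbed. By the Borel–Cantelli lemmas, there are infinitely many experiments, and eventually they occur singly and more than $N$ periods apart. From then on the trajectory is a free path.

At each absorbing state other than $g^*$, prescribe the first move of a free path to $g^*$ with the fewest experiments. Elsewhere, prescribe any single experiment. Given the past and the occurrence of an experiment, the prescribed one has probability bounded away from zero. Arbitrarily long runs of prescribed experiments therefore occur infinitely often, and $g^*$ is reached along the free part of the trajectory. Free moves from $g^*$ preserve the greedy profile. □

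If instead $\sum_t\varepsilon_t<\infty$, any absorbing state lasts forever with positive probability. The exponential schedules common in simulations are of this kind.

### 6.2. Memory

Proposition 2 shows that patience without memory does not sustain collusion. Memory without patience does not either.

**Corollary 3.** *Suppose that $\delta_i=0$ for all $i$. Let all players condition on the same finite memory of past play, keeping separate Q-values for each memory. For every $\eta$, the long-run frequency of each profile is almost surely the same as without memory.*

**Proof.** With $\delta_i=0$, the values attached to one memory, observed at successive visits to it, follow the memoryless process. That process has one closed class, since playing each profile in turn for long enough leads to a fixed state. The ergodic theorem then gives the same frequencies at every memory that is visited infinitely often. □

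In the markets of Proposition 3, long-run collusion by slow $\varepsilon$-greedy Q-learners thus requires both features. Liu et al. (2026) show that together they can sustain it in the prisoner's dilemma.

### 6.3. Dominance solvability

Proposition 2(i) does not follow from dominance solvability. Consider the following game between an entrant and an incumbent, with payoffs left unscaled.

| | Accommodate | Fight |
|---|---|---|
| **Out** | $0,\ 0$ | $0,\ -1$ |
| **In** | $1,\ -10$ | $-1,\ -11$ |

Iterated strict dominance selects (In, Accommodate). Let $\delta_i=0$ and let the grid consist of integers. The value of Fight moves one unit toward the payoff, and every other value is replaced by the latest payoff. Then $Q^{\text{Out}}=0$, and a state can be written $(Q^{\text{In}},Q^{\text{Acc}},Q^{\text{Fight}})$.

Put $g^A=(-1,0,-1)$ and $g^F=(-1,-10,-1)$. An experiment with In at $g^A$ gives

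$$g^A\to(1,-10,-1)\to(-1,-10,-2)\to g^F.$$

At $g^F$, an experiment with Accommodate leads to $g^A$. The other two single experiments lead back to the state where they occur.

At an absorbing state with entry, one experiment with Fight drives the entrant out. Once he is out, the incumbent's experiments lead to $g^A$. By Lemma 3, $SS=\{g^A,g^F\}$. Entry is deterred in the long run by a strictly dominated action.

Order Fight below Accommodate. With In below Out, the game has positive spillovers. With Out below In, it has strategic complements. So neither property can be dropped from case (A).

## 7. Conclusion

In the standard models of price competition, collusion among slow, memoryless $\varepsilon$-greedy learners disappears in the long run, whatever the number and asymmetry of the firms. These results take experimentation to zero with the other parameters fixed. They do not say that competition arrives quickly, and the simulations of Xu and Zhao (2026) suggest that it may not.

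Several cases are not settled here. They include logit experimentation with general differentiated demand, greedy experimentation probabilities of different orders, and quantity competition among many firms.

## Appendix A. Remaining proofs

**Proof of Lemma 1.** Compare the actions of $j$ by value and then by priority. Let $\varphi_j^b$ be the lower of two entries: that of $b$, and that of the best other action.

If $b$ is not greedy, it is not played. Then $\varphi_j^b$ is the entry of $b$, and it changes only if the best other entry drops below it. If $b$ is greedy, only $b$ is played. Then $\varphi_j^b$ is the best other entry, and it changes only if $b$ drops below it.

So $\varphi_j^b$ never rises, and it strictly falls whenever $b$ becomes or ceases to be greedy. Since it is constant on $S$, neither event occurs. □

**Proof of Lemma 2.** Suppose that $d$ is played and earns at least $v$. If $\max_bQ_i^b\ge v$, the target is at least $v$. Otherwise the target exceeds $\max_bQ_i^b$. Hence $\min\{Q_i^d,v\}$ never falls along $E$, and it strictly rises if $d$ is played when $Q_i^d<v$. Being constant, it equals $v$. □

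**Proof of Lemma 3.** Every edge leaving an absorbing state $g$ costs at least one. By (2), every edge entering $g$ from another state has height at least $W(g)+1$.

(i) By (1), the greedy path from a non-absorbing state $g'$ has heights at most $W(g')$. It enters an absorbing state, so $W(g')\ge1$.

(ii) Proceed along the path, with $K$ the excess so far. By induction, absorbing states have $W\le K$, other states have $W\le K+1$, and edges have height at most $K+1$.

(iii) Let $S$ consist of the states reached from $G$ by free paths. An edge leaving $S$ has at least two experiments, or has an experiment at a non-absorbing state. Its height is at least two. A stochastically stable state outside $G$ lies outside $S$, and by (ii) a free path from it enters $S$ at height at most one. This contradicts (2). □

**Proof of Lemma 4.** Use induction on the finitely many values of $z(g)$. If $z(g)\le z_0$, the claim follows from $h\ge W(g)\ge m$.

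Otherwise, on the given edge $i$ plays $b$ and some other player experiments. Playing $(b,a_{-i})$ at $g$ instead has height at most $h-c_0<H$. This edge stays in $V$ and enters $S=\{g'\in V:z(g')<z(g)\}$.

By (2), an edge of height at most $h-c_0$ leaves $S$. It also stays in $V$, so it raises $z$ from some $g'$ with $z(g)-2\alpha\le z(g')<z(g)$. Applying the induction hypothesis to this edge gives the claim. □

I will use one consequence twice. For $\rho>0$, define

$$V(a,\rho)=\{g:\ |Q_i^{a_i}-\pi_i(a)|\le\rho\ \text{ and }\ Q_i^b\le\pi_i(a)-2\rho\ \text{ for all }i\text{ and }b\ne a_i\}.$$

Suppose that a leaving edge of least height breaks the bound on some $Q_i^{a_i}$, or on some $Q_i^b$ with $(1-\delta_i)(\pi_i(a)-\pi_i(b,a_{-i}))\ge4\rho$. Then

$$H\ge m+c_0\,\frac{\rho-2\alpha}{2\alpha}.\tag{3}$$

In the first case, take $z=\pm Q_i^{a_i}$ and $z_0=\pm\pi_i(a)$. In the second, the target of $b$ against $a_{-i}$ is at most $z_0=\pi_i(a)-3\rho$, and $z=Q_i^b$.

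**Proof of Proposition 1.** A *$k$-move* is a greedy edge, or a single experiment at an absorbing state with profile $a$ in which a player $j$ with $a_j>a_j^k$ tries an action at least $a_j^k$. Every $(k-1)$-move is a $k$-move.

*Descent.* I show by induction that, from every state, $k$-moves lead to an absorbing state whose profile ascends or is at most $a^k$. For $k=0$ this is Corollary 1.

Let $k\ge1$ and $i=i_k$. From any state, $k$-moves lead into a set $S$ that is closed and strongly connected under $k$-moves. By the induction hypothesis, $S$ contains an absorbing state $g$ whose profile $a$ ascends or is at most $a^{k-1}$. Suppose that $a$ neither ascends nor is at most $a^k$. Then $a\le a^{k-1}$ and $a_i>a_i^k$.

On $S$, no player $j\ne i$ ever plays below $a_j$. There are two cases.

- Suppose that $j$ plays some $b<a_j^k$ on $S$. A $k$-move never has her experiment with $b$, or experiment while $b$ is greedy. By Lemma 1, $b$ is greedy throughout $S$. Thus $b=a_j$, and she plays nothing else.
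- Otherwise she plays only actions at least $a_j^k=a_j^{k-1}\ge a_j$.

The profile $a$ is individually rational, so the ladder provides $d\ge a_i^k$ with $\pi_i(d,a_{-i})>\pi_i(a)$. Trying $d$ at $g$ is a $k$-move. By positive spillovers, $d$ earns at least $\pi_i(d,a_{-i})$ whenever it is played on $S$. Lemma 2 gives

$$Q_i^d(g)\ge\pi_i(d,a_{-i})>\pi_i(a)=Q_i^{a_i}(g).$$

This is impossible because $a_i$ is greedy, and the induction is complete. Taking $k=M$, Definition 1 shows that $M$-moves lead to an absorbing state whose profile ascends.

*Ascent.* At an absorbing state with profile $a$, let $b>a_j$ be profitable. Let $j$ experiment with $b$ repeatedly, waiting for absorption each time. Each rival $l$ earns at least $\pi_l(a)$. Her greedy value therefore never falls below $\pi_l(a)$, and her greedy action is unchanged.

The target of $b$ exceeds $\pi_j(a)$, so $b$ eventually becomes greedy. Greedy play is then absorbed at profile $(b,a_{-j})$. Repeating this along the ascending sequence reaches a strict equilibrium. □

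**Proof of Proposition 2.** Part (i) follows from Proposition 1 and Lemma 3(ii).

For a strict equilibrium $a^*$ and $b\ne a_i^*$, write $q_i^b=T_i(\pi_i(b,a^*_{-i}),\pi_i(a^*))$. This is the target of a single experiment with $b$ at an absorbing state with profile $a^*$. It satisfies

$$\pi_i(b,a^*_{-i})\le q_i^b\le\pi_i(a^*)-\gamma.$$

At such a state, an experiment with $b>a_i^*$ changes nobody's greedy action. So the values of these higher actions can be set to $q_i^b$ along a free path.

(ii) Let $g^*$ be the absorbing state with profile $a^*$ and $Q_i^b=q_i^b$ for all $b\ne a_i^*$. Consider any absorbing state with profile $a^*$ and $Q_i^b\le q_i^b$ for all $b\ne a_i^*$. A single experiment there lowers the rivals' greedy values by less than $\gamma$, or not at all, so it preserves the greedy profile. Hence a free path leads from that state to $g^*$, and free paths from $g^*$ reach no other absorbing state. By Lemma 3(iii), it remains to reach such a state from everywhere.

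Write $\varphi_j^b=\min\{Q_j^b,\max_{b'\ne b}Q_j^{b'}\}$ and

$$\Theta=\sum_j\sum_{b<a_j^*}\big(\varphi_j^b-q_j^b\big)^+.$$

By the proof of Lemma 1, $\varphi_j^b$ can rise only if $j$ experiments with $b$ or while $b$ is greedy. Since $a^M=a^*$, no $M$-move raises $\Theta$.

Now consider an experiment during the ascent, by $j$ with action $b$ at profile $a$. Here $a\le a^*$ and $a_j<b\le a_j^*$. The term of $a_j$ remains zero, because $Q_j^{a_j}=\pi_j(a)\le\pi_j(a_j,a^*_{-j})\le q_j^{a_j}$. If $b<a_j^*$, its target is at most $q_j^b$ by monotonicity of $T_j$, so its term does not rise either.

The path in Proposition 1 thus reaches profile $a^*$ without raising $\Theta$. If $\Theta>0$ there, experiment with an action whose term is positive. This strictly lowers $\Theta$. If play moves away from $a^*$, return by Proposition 1. After finitely many rounds, the state is absorbing with profile $a^*$ and $\Theta=0$. Setting the values of the higher actions completes the path.

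(iii) Suppose that the profile of $g\in SS$ is not a strict equilibrium. Follow a free path to an absorbing state with a strict equilibrium $a^*$, and set the values of all higher actions to $q_i^b$.

For the next $K=\lceil5/(\lambda\gamma)\rceil\max_i|A_i|$ periods, let every player who has actions below $a_i^*$ cycle through them. The other players keep $a_i^*$.

For a cycling player, $Q_i^{a_i^*}$ is untouched. By positive spillovers, all her targets are at most $\pi_i(a^*)-\gamma$. Each update of a value above $\pi_i(a^*)-\gamma/2$ lowers it by at least $\lambda\alpha\gamma/2$, and other values stay at or below that level. For small $\alpha$, all her non-greedy values thus end more than $2\alpha$ below $\pi_i(a^*)$.

For any other player, the greedy value falls by at most $2K\alpha<\gamma$. Greedy play is therefore absorbed at profile $a^*$ again.

Single experiments now preserve the greedy profile, so a free path lowers every non-greedy value to at most $q_i^b$. The whole path enters $V(a^*,\gamma/4)$ and has excess at most $nK$. By Lemma 3(ii) and (2), the least height of an edge leaving this set is at most $nK+1$. Since $K$ does not depend on $\alpha$, this contradicts (3) for small $\alpha$. □

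**Proof of Proposition 3.** Under strategic complements, best replies $B_i(a_{-i})$ are unique and nondecreasing. I use two standard consequences (Topkis, 1979). If $a\le B(a)$, successive unilateral best replies rise to an equilibrium, so $a$ ascends. If $a\ge B(a)$, they fall to an equilibrium.

(A) Let the ladder be a sequence of unilateral best replies falling from $\bar a$ to $a^*$.

Every $a\le a^*$ ascends. Indeed, raise players to higher best replies for as long as possible. This ends at some $a'\le a^*$ with $a'\ge B(a')$. There is an equilibrium at most $a'$, so $a'=a^*$.

Next, let $k$ be the first index with $a\not\le a^k$, and let $i=i_k$. Player $i$ prefers $a_i^k$ to the higher action $a_i$ against $a^{k-1}_{-i}$. By single crossing, she also prefers it against $a_{-i}\le a^{k-1}_{-i}$.

(B) Write $b^-$ for the action just below $b$. In the aggregative case, let $X(a)=\sum_jw_j(a_j)$. For $b>\underline a_i$, let $t(i,b)$ be the least $X(a)$ over profiles with $a_i=b$ at which $i$ prefers $b$ to $b^-$. Set $t(i,b)=\infty$ if there is no such profile. By single crossing, $i$ prefers $a_i$ to $a_i^-$ at $a$ if and only if $X(a)\ge t(i,a_i)$. By single-peakedness, $t(i,b)$ is nondecreasing in $b$.

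Form a ladder from $\bar a$ to $\underline a$ by taking the steps $b\to b^-$ in nonincreasing order of $t(i,b)$, with each player's higher steps first. Its last profile ascends, since $\underline a\le B(\underline a)$.

Let $k$ be the first index with $a\not\le a^k$, and let $i=i_k$. Then $a_i^k=a_i^-$. If the deviation to $a_i^-$ is not profitable, then

$$X(a)\ge t(i,a_i)\ge t(j,a_j)\qquad\text{for all }j\text{ with }a_j>\underline a_j,$$

because none of the steps $a_j\to a_j^-$ precedes step $k$. Single-peakedness gives $a\le B(a)$, so $a$ ascends.

In the symmetric case, take the steps in nonincreasing order of $b$. With $k$ and $i$ as before, $a_i=\max_ja_j$. If $a_i^-$ is not profitable, then $B_i(a_{-i})\ge a_i$. After a permutation, every $j$ faces rival actions at least as high as $i$ does. Thus $B_j(a_{-j})\ge a_i\ge a_j$, and again $a$ ascends.

(C) The lowest price guarantees $\pi_i(\underline a)$, so every individually rational profile has a common price. It follows that $\underline a$ is the only equilibrium, and it is strict. Let the ladder send the firms to the lowest price one at a time. For any higher common price, the first index is $k=1$, and firm $i_1$ has a profitable deviation. □

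**Proof of Proposition 4.** Let $\Delta$ be the smallest nonzero difference between two payoffs of the same player, and put $v_i=\pi_i(\underline a)$. By Lemma 2, the value of $\underline a_i$ is always at least $v_i$. Take $\rho<\Delta/4$ and $2\alpha<\rho$. The constants $C$ and $c$, and those implied by $O(\cdot)$, do not depend on $\alpha$, $\rho$, or the number $\sigma$ introduced below.

Call a state with greedy profile $a$ *primed* if $|Q_i^{a_i}-\pi_i(a)|\le\rho$ for all $i$, and some player $j$ has a profitable deviation $e$ with $Q_j^e\ge\pi_j(a)-3\rho$.

*Step 1. If $g$ is absorbing with profile $a\ne\underline a$, then for small $\alpha$ some primed state with greedy profile $a$ has $W\le W(g)+C\rho/\alpha$.*

Suppose that $g$ is not primed. For each unprofitable $b\ne a_i$ in turn, play $(b,a_{-i})$ until $Q_i^b\le\pi_i(a)-2\rho$. This takes $O(\rho/\alpha)$ periods of bounded cost, and displaces the values $Q_i^{a_i}$ by $O(\rho)$. Then play $a$ until those values are within $\rho$ of $\pi_i(a)$. This takes $O(1/\alpha)$ periods, each of cost $O(\rho)$. The path ends in $V=V(a,\rho)$, so by (1),

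$$m=\min_VW\le W(g)+C\rho/\alpha.$$

Lemma 4 applies to $V$ with $c_0=\rho/\max_ik_i$.

I claim that $H\le m+\max_i1/k_i$. Suppose not, and let $e$ be a profitable deviation for $j$. At a minimizer of $W$ in $V$, an experiment with $e$ has height below $H$. It therefore enters the subset of $V$ on which $Q_j^e$ is higher than at that minimizer. By (2), some edge from $V$ with height below $H$ lowers $Q_j^e$. But Lemma 4 applies to $z=-Q_j^e$ with arbitrarily low $z_0$, which is a contradiction.

For small $\alpha$, this bound on $H$ is incompatible with (3). A leaving edge of least height must therefore raise the value of a profitable deviation above its bound. The state where that edge starts is primed and has $W\le H$.

*Step 2. From this primed state, a path of cost at most $C\rho/\alpha$ reaches an absorbing state with profile $a'\le a$, $a'\ne a$.*

*Undercutting games.* Here $a$ has a common price $p$, and $e<p$. Play greedily, except in periods when all greedy prices are at least $p$. In those periods, let $j$ play $e$ instead.

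A price at least $p$ is then played only greedily, and it is always undercut. Its value is at least $v_i$ and its payoff is at most $v_i-\Delta$, so its value falls by at least $\lambda\alpha\Delta$. Every exceptional period contains such a play. There are thus $O(1/\alpha)$ exceptional periods.

Let $R$ be $j$'s highest value among prices at least $p$. It never rises, and initially $R-Q_j^e\le4\rho$. In an exceptional period, $e$ earns at least $\pi_j(a)+\Delta>R\ge Q_j^e$, so its value rises. After a greedy play of $e$, we have $R-Q_j^e\le2\alpha$. Hence each exceptional period costs at most $4\rho/k_j$.

After the last exceptional period, greedy play is absorbed. The absorbing profile has a common price, which must be below $p$.

*Public goods games.* Keep a reference profile $p$, initially $(e,a_{-j})$. At the start of each period, replace $p_i$ by $i$'s greedy action if that action is lower. Let $J$ be the set of players whose greedy action $b_i$ exceeds $p_i$. For $D\subseteq J$, let $x^D$ be the profile in which the members of $D$ play $b_i$ and everyone else plays $p_i$. Choose $D$ so that, for each $i\in J$,

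$$i\in D\iff\pi_i(b_i,x^D_{-i})\le Q_i^{b_i}-\Delta/2.\tag{4}$$

Such a set exists by a potential argument familiar from aggregative games (Dubey et al., 2006). Put $d_i=b_i-p_i$. By positive spillovers, the inequality in (4) is equivalent to $\sum_{l\in D\setminus\{i\}}d_l<r_i$, for some threshold $r_i$ that differs from every such sum. Any $D$ that maximizes

$$\sum_{i\in D}d_ir_i-\sum_{i,l\in D,\ i<l}d_id_l$$

satisfies (4).

Play $x^D$, and call the members of $J\setminus D$ *restrained*. Only they incur costs. For $i\in D$, the value of $b_i$ falls by at least $\lambda\alpha\Delta/2$. A restrained player earns more than $Q_i^{b_i}+\Delta/2$, so the value of $p_i$ rises by at least $\lambda\alpha\Delta/2$.

Consider the shortfall $\max_bQ_i^b-Q_i^{p_i}$. It starts at no more than $4\rho$, does not rise while $i\in J$, and is at most $2\alpha$ when $i$ newly enters $J$. Each period therefore costs $O(\rho)$.

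It remains to count the costly periods. Values of actions above $p_i$ never rise, so $D\ne\emptyset$ in only $O(1/\alpha)$ periods. The profile $p$ changes a bounded number of times.

Suppose that $i$ enters $J$ after a period with $D=\emptyset$. Then $p$ was played and $Q_i^{p_i}$ fell, so $\pi_i(p)\le Q_i^{b_i}$. Unless $p$ has changed, (4) rules out $D=\emptyset$ in the new period. There are thus $O(1/\alpha)$ entries into $J$. A player is restrained $O(1)$ times after each entry, and $O(\rho/\alpha)$ times at the start. The total cost is $O(\rho/\alpha)$.

Eventually $J$ stays empty, and greedy play is absorbed at a profile at most $(e,a_{-j})$.

*Step 3. Conclusion.* For $0<\sigma<\Delta/4$, let

$$U=\{g:Q_i^b\le v_i-\sigma\text{ for all }i\text{ and }b\ne\underline a_i\}.$$

On $U$ the greedy profile is $\underline a$, so it suffices to show that $SS\subseteq U$. Suppose that $g\in SS\setminus U$.

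From an absorbing state with profile $\underline a$, single experiments reach $U$ in $O(\sigma/\alpha)$ periods. They involve only actions valued above $v_i-\sigma$, and they raise greedy values by $O(\sigma)$. Their total cost is $O(\sigma^2/\alpha)$.

Now apply Lemma 4 to $U$, with $z_0=v_i-\Delta$ and $c_0=\sigma/\max_ik_i$. Together with (2), it shows that every edge entering $U$ has height at least $c\sigma/\alpha$, for some $c>0$.

Greedy play takes $g$ to an absorbing state with $W=0$. Apply Steps 1 and 2 until the profile is $\underline a$, which takes at most $\sum_i|A_i|$ rounds. Then move into $U$ as above.

The last part of this construction is a path that starts outside $U$, either at $g$ or at the last primed state. By (1), it enters $U$ at height at most $C(\rho+\sigma^2)/\alpha$. Choose $\sigma$, and then $\rho$, so that $C(\rho+\sigma^2)<c\sigma$. This gives a contradiction for all sufficiently small $\alpha$. □
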